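# TiltRec: Two-Sided Fairness in What Producers Earn, with Optimal Polylogarithmic Envy Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform shows $k$ of its $n$ products to each of $m$ customers. Patro et al. (WWW 2020) asked for lists that create little envy among customers and give producers their maximin share (MMS) of exposure. They counted all impressions equally, and left online arrivals and position bias open.

We give a randomized online algorithm, *TiltRec*, under which every producer earns a $(1-\varepsilon)$ fraction of its share, up to a logarithmic additive term. This holds however the producer values customers and positions, and the algorithm is never told these values. With high probability, customers are envy-free up to $O(\varepsilon^{-1}\log(mn)\log k)$ products.

Both logarithms are necessary. For polynomially many customers and $(\varepsilon^{-1}\ln n)^8\le k\le n^{1/4}$, the optimal online envy is $\Theta(\varepsilon^{-1}\log n\log k)$, already for plain exposure and binary relevance.

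Offline, if earnings are expected clicks or revenue, envy-freeness up to one product (EF1) is compatible with every producer's full share, up to one customer. For arbitrary earnings, EF1 can limit producers to a $1/k$ fraction of their share.

**Keywords:** Fair Recommendation, Online Algorithms, Position Bias, Maximin Share, Envy-Freeness

## 1 Introduction

A recommender serves two groups. **Customers** want relevant products, and **producers** need to be seen in order to earn. Patro et al. [1] turned this tension into a fair allocation problem: each customer receives exactly $k$ distinct products, customers should be EF1, and each producer should appear in a prescribed fraction of $\lfloor mk/n\rfloor$ lists.

Three things separate that model from a working platform.

- **Customers arrive one at a time**, and their lists cannot be revised.
- **Attention depends on position**, in a way the platform can only estimate.
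- **Impressions differ in value**, and a product shown only to uninterested customers earns nothing.

The first two are the open directions named in [1]. The third matters because exposure is used there as a proxy for income.

Uniformly random lists protect producers in all three respects, but they create envy of order $\sqrt k$. We show that an arbitrarily small constant amount of personalization reduces this to a product of two logarithms, and that no online algorithm does better.

**Contributions:**

1. We design *TiltRec* (§6). It works online, knows neither the attention model nor the producers' valuations, and gives near-full shares with polylogarithmic envy (Theorem 7.2).
2. We prove a matching lower bound for the plain exposure requirement of [1] (Theorem 8.1). This determines the optimal online envy up to a constant factor over a wide range of parameters (Corollary 8.2).
3. Offline, we show that EF1 and full shares up to one customer coexist whenever earnings follow relevance (Theorem 9.1). Without this assumption they do not (Proposition 4.1).

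## 2 Background and Related Work

**Fairness in Two-Sided Platforms:** The FairRec algorithm [1, 2] runs round robin on copies of the products. Payan and Zick [3, Table 1] give an instance with four agents, six items and $k=3$ on which this procedure is not EF1, so we do not rely on its analysis. Saito and Joachims [4] measure an item's benefit by its impact, and require stochastic rankings to dominate the uniform ranking. Our producer benchmark is the same, but we impose it on realized lists together with a bound on customer envy. Online re-ranking for provider fairness has been analyzed through regret [5]. We know of no earlier polylogarithmic envy bound for the online problem.

**Fair Allocation of Goods:** EF1 allocations exist under category constraints [6]. Lists of exactly $k$ distinct products form a laminar constraint, for which $1/2$-EF1 [7] and further partial results [8] are known. Freeman, Micha and Shah [9] study matchings with preferences on both sides. Kulkarni, Mehta and Shahkar [10] obtain share guarantees for arriving agents of known types.

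**Techniques:** Freeman et al. [11] perturb the equal division by a proper scoring rule to obtain envy-free fractional allocations. Garg, Narayan and Shen [12] use a fractional envy margin to absorb rounding noise when valuations are random. We build on these ideas for worst-case valuations, where the margin can be zero. Our sampler combines pivotal sampling [13, 14] with nested scrambling [15]. The nested sets in our lower bound recall the triangular instance of [16]. The offline proof combines a pseudo-market fixed point [17], exhaustion times as in the probabilistic serial rule [18], and the rounding theorem of [19].

## 3 Preliminaries

### 3.1 Notations

Let $U=[m]$ be the customers and $P$ the $n$ products. Each product is identified with its producer. Customer $u$ receives an ordered list $R_u$ of $k$ distinct products. Its entry in position $t$ is $R_u(t)$, and $R_u^t$ is the set of its first $t$ entries. For $f,g:P\to\mathbb R$ and $Y\subseteq P$, write
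$$f(Y)=\sum_{p\in Y}f(p),\qquad f\cdot g=\sum_p f(p)g(p),\qquad \langle f,g\rangle=\tfrac1n\, f\cdot g,\qquad \|f\|^2=\langle f,f\rangle .$$

### 3.2 Customer Utility

Customer $u$ has relevance scores $V_u:P\to\mathbb R_{\ge0}$. A recommendation is **EF$c$** if for all $u,w$ there is a set $Y\subseteq R_w$ with $|Y|\le c$ and $V_u(R_u)\ge V_u(R_w\setminus Y)$.

An *attention model* is a sequence $1\ge\pi_1\ge\dots\ge\pi_k\ge0$. Under it, $u$ values a list $R$ at $V_u^\pi(R)=\sum_t\pi_tV_u(R(t))$.

### 3.3 Producer Earnings

Producer $p$ earns $a_p(u,t)\in[0,1]$ from position $t$ of $u$'s list. Its **earnings** and its **share** are
$$A_p=\sum_{u,t}a_p(u,t)\,\mathbf 1[R_u(t)=p],\qquad S_p=\frac1n\sum_{u,t}a_p(u,t).$$
In any division of the slots into $n$ bundles, the worst bundle is worth at most $S_p$ to $p$. Hence $S_p$ is at least $p$'s maximin share. When $a\equiv1$, earnings are the exposure $E_p$ of [1], and $\mathrm{MMS}=\lfloor mk/n\rfloor$.

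### 3.4 Online Arrivals

An online algorithm knows $m,n,k$. It must output $R_u$ after seeing only $V_1,\dots,V_u$. The input is arbitrary, but is fixed independently of the algorithm's random bits. Fairness is judged on the realized lists, over all pairs of customers.

## 4 Need for Relaxed Envy and Randomization

### 4.1 Limits of EF1

With arbitrary earnings, a fixed envy allowance cannot protect producers, even offline and with all values known.

**Proposition 4.1.** *Fix integers $1\le c<k$ and reals $\alpha>c/k$ and $B\ge0$. There is an instance with binary relevance and binary earnings in which no EF$c$ recommendation gives every producer $A_p\ge\alpha S_p-B$.*

*Proof.* Choose a rational $\beta\in(0,1)$ with $c<\alpha\beta k$. A customer of type $T\subseteq P$ has relevance $1-\mathbf 1_T$, and producer $p$ earns $\mathbf 1_T(p)$ from her in any position. Types occur in the proportions of a random set that contains each product independently with probability $\beta$. Thus $S_p=\beta mk/n$.

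Fix an EF$c$ recommendation and an integer $Q$. We build a tree of subsets of $P$, rooted at $\emptyset$, by the usual sunflower argument. A node of size $k$ is *terminal*. At a smaller node $Y$, take a maximal family of lists containing $Y$ whose parts outside $Y$, called *petals*, are pairwise disjoint. If there are at least $Q$ petals, $Y$ is terminal. Otherwise its children are the sets $Y\cup\{p\}$ with $p$ in a petal.

By maximality, every list contains a terminal node. There are at most $(kQ)^k$ terminal nodes, so their union $G$ has size at most $k(kQ)^k$.

Call a type $T$ *typical* if every terminal node of size less than $k$ has a petal disjoint from $T$. The fraction of atypical customers is at most
$$\eta=(kQ)^k\bigl(1-(1-\beta)^k\bigr)^Q .$$
Suppose a typical customer's list $R$ contains the terminal node $Y$. Some list has exactly $|Y\cap T|$ products of $T$, so EF$c$ forces $|(R\setminus Y)\cap T|\le c$.

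The producers outside $G$ therefore earn at most $(c+\eta k)m$ in total, while their shares sum to $(1-|G|/n)\beta km$. Take $Q$, then $n$, then $m$ sufficiently large. ∎

### 4.2 Pitfalls of Simple Online Rules

Suppose an algorithm is deterministic, and let $R$ be its first list. If all later customers have relevance $\mathbf 1_R$, then EF$c$ leaves at most $c$ slots per list for the other products. A constant fraction of MMS then needs $c=\Omega(k)$, provided $n\ge2k$ and $mk\ge n$. So randomization is essential.

Independent uniform lists give envy $O(\sqrt{k\log m})\cdot\max_pV_u(p)$ by Hoeffding's inequality. They do incur envy of order $\sqrt k$ when customers like half the catalogue.

## 5 Fair Recommendation as Choice from a Curved Menu

Suppose every customer picks her favourite lottery over products from one common menu. Then there is no envy in expectation, and only sampling noise remains.

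We can sample $w$'s list so that it has almost no noise in directions that are monotone in $w$'s own ranking. Another customer $u$ then sees noise only through the part $g$ of her valuation that disagrees with $w$. This noise grows linearly in $\|g\|$. If the menu is curved, the same disagreement gives $u$ an advantage that grows quadratically in $\|g\|$. The difference between the two is bounded independently of $k$.

A Euclidean ball is curved, but its points can make some probabilities negative. Cutting it with a box creates flat faces. We therefore combine menus at several scales:
$$\mathcal D_r=\bigl\{d\in[-1,1]^P:\ d(P)=0,\ \|d\|^2\le2^{-r}\bigr\},\qquad r=1,2,\dots$$
For each nonconstant valuation, some scale has its optimum on the curved part of the boundary.

## 6 TiltRec: An Online Algorithm for Two-Sided Fairness

Assume $2\le k\le n/4$, $0<\varepsilon\le1/2$ and $0<\delta<1$. Put
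$$h=\lceil\log_2k\rceil,\quad K=2^h,\quad \kappa=\frac{\varepsilon}{2h},\quad L=\ln\frac{7m^2n}{\delta},\quad b=\Bigl\lceil\frac{150hL}{\varepsilon}\Bigr\rceil .$$

**Algorithm 1: TiltRec**, on the arrival of customer $u$.

1. Let $\succ_u$ order the products by decreasing $V_u$, with ties broken in a fixed way.
2. Let $H_u$ be the first $\min\{n,\lceil4bn/k\rceil\}$ products, and let $\theta_u=\min_{p\in H_u}V_u(p)$. Set $v_u=1$ on $H_u$ and $v_u=V_u/\theta_u$ elsewhere, with $0/0=0$.
3. For $r=1,\dots,h$, let $d_u^r$ maximize $\langle v_u,d\rangle$ over $\mathcal D_r$. Rearrange its entries to be non-increasing along $\succ_u$.
4. Set $q_u=\frac1n\bigl(1+\kappa\sum_{r=1}^h d_u^r\bigr)$.
5. Return the first $k$ entries of Sample$(q_u,\succ_u)$, using fresh random bits.

The function $v_u$ takes values in $[0,1]$ and is non-increasing along $\succ_u$. Since $\mathcal D_r$ is invariant under permutations, the rearranged $d_u^r$ is still a maximizer. The vector $q_u$ is a probability distribution with
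$$\tfrac34\le1-\tfrac\varepsilon2\le nq_u(p)\le1+\tfrac\varepsilon2\le\tfrac54. \tag{1}$$
In particular, $Kq_u(p)\le1$.

**Algorithm 2: Sample$(q,\succ)$**

*First phase.* Start with $z=Kq$. While $z$ is not integral, take its first two fractional coordinates $p,p'$ in the order $\succ$, and replace $(z_p,z_{p'})$ by $(z_p+\xi,z_{p'}-\xi)$. Here $\xi$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. At the end, $z$ is the indicator of a set $X$ of $K$ products.

*Second phase.* Write $X$ in the order $\succ$ and split it into consecutive pairs. For each pair, an independent fair coin sends one product to the first half of the positions and the other to the second half. Recurse within each half.

## 7 Theoretical Guarantees

We first record the properties of the sampler. We then state the main theorem and prove it through four lemmas.

**Proposition 7.1.** *The output $R$ of Sample$(q,\succ)$ has the following properties.*

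- *$(P_1)$ $\Pr[R(t)=p]=q(p)$ for all $t\le K$ and all $p$.*
- *$(P_2)$ If $f$ is non-increasing along $\succ$, then $|f(R^t)-t\,q\cdot f|\le2h(\max f-\min f)$ for all $t\le K$.*
- *$(P_3)$ For any fixed $g$ with $|g|\le M$, with probability at least $1-2ne^{-L}$, all $t\le K$ satisfy*
$$g(R^t)\le t\,q\cdot g+7\sqrt{tL\;q\cdot g^2}+hML .$$

*Proof.* The first phase is a martingale, so $\Pr[p\in X]=Kq(p)$. Let $I$ be an initial segment of $\succ$. While $I$ has two fractional coordinates, every step stays inside $I$ and preserves $z(I)$. Afterwards at most one coordinate of $I$ can change. Hence
$$\bigl||X\cap I|-Kq(I)\bigr|<1. \tag{2}$$

A *block* is a dyadic interval of positions. Consider a block of size $s$ with contents $B$, and cut $X$ into $s$ consecutive groups of size $K/s$. By induction over the second phase, $B$ contains one product from each group, chosen uniformly and independently across groups. Taking $s=1$ gives $(P_1)$.

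With (2), the same description gives $\bigl||B\cap I|-s\,q(I)\bigr|\le2$. The first $t$ positions are a disjoint union of at most $h$ blocks of distinct sizes. A non-increasing $f$ is a constant plus a nonnegative combination of indicators of initial segments, with total weight $\max f-\min f$. This proves $(P_2)$.

For $(P_3)$, let the numbers $x_p$ be all nonnegative or all in $[-1,0]$. The function $\prod_p(1+x_pz_p)$ is concave along each step of the first phase, so
$$\mathbb E\prod_{p\in X}(1+x_p)\le\prod_p\bigl(1+Kq(p)x_p\bigr)\le e^{K\,q\cdot x}.$$
Since the $x_p$ share a sign,
$$\mathbb E\Bigl[\prod_{p\in B}(1+x_p)\Bigm|X\Bigr]=\prod_{\text{groups }G}\Bigl(1+\frac sK\,x(G)\Bigr)\le\prod_{p\in X}\Bigl(1+\frac sKx_p\Bigr).$$
Together these give $\mathbb E\prod_{p\in B}(1+x_p)\le e^{s\,q\cdot x}$.

Suppose $g$ has one sign, and take $x=e^{\lambda g}-1$ with $0<\lambda<3/M$. Then
$$\ln\mathbb E\,e^{\lambda(g(B)-s\,q\cdot g)}\le s\,q\cdot(e^{\lambda g}-1-\lambda g)\le\frac{\lambda^2s\,q\cdot g^2}{2(1-\lambda M/3)}.$$
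By Bernstein's inequality, $g(B)-s\,q\cdot g\le\sqrt{2sL\,q\cdot g^2}+ML/3$ except with probability $e^{-L}$.

For general $g$, apply this to $\max(g,0)$ and $\min(g,0)$. The deviation is then at most $2\sqrt{sL\,q\cdot g^2}+ML$, except with probability $2e^{-L}$. Take a union bound over the fewer than $2K\le n$ blocks. Finally, add the bounds for the blocks forming the first $t$ positions, whose sizes satisfy $\sum\sqrt s\le3.5\sqrt t$. ∎

**Theorem 7.2.** *Let $c=7b=O\bigl(\varepsilon^{-1}\log k\,\log(mn/\delta)\bigr)$. TiltRec runs in polynomial time. For any relevance scores and any earnings, the following hold together with probability at least $1-\delta$.*

1. *Every producer has $A_p\ge(1-\varepsilon)S_p-L/\varepsilon$.*
2. *The recommendation is EF$c$.*
3. *For all customers $u,w$ and all attention models $\pi$, we have $V_u^\pi(R_w)-V_u^\pi(R_u)\le c\max_pV_u(p)$.*

*Proof.* Combine Lemmas 7.2.1–7.2.4. The failure probabilities sum to at most $(n+2m^2n+4m^2n)e^{-L}\le\delta$. ∎

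**Lemma 7.2.1.** *Statement 1 fails with probability at most $ne^{-L}$.*

*Proof.* The earnings $A_p$ are a sum of independent $[0,1]$ variables, one per customer. By $(P_1)$ and (1), $\mathbb EA_p\ge(1-\varepsilon/2)S_p$. Therefore
$$\mathbb Ee^{-\varepsilon A_p}\le\exp\bigl(-(1-e^{-\varepsilon})\,\mathbb EA_p\bigr)\le\exp\bigl(-\varepsilon(1-\varepsilon)S_p\bigr).$$
Apply Markov's inequality and a union bound over $p$. ∎

**Lemma 7.2.2.** *Except with probability $2m^2ne^{-L}$, we have $v_u(R_w^t)\le v_u(R_u^t)+b$ for all $u,w$ and all $t\le k$.*

*Proof.* Fix $u,w$. Write $v=v_u$, $v^\circ=v-\langle v,1\rangle$ and $\sigma=\|v^\circ\|\le1/2$. We have
$$(q_u-q_w)\cdot v=\kappa\sum_{r=1}^h\langle v,d_u^r-d_w^r\rangle, \tag{3}$$
and every term is nonnegative by the choice of $d_u^r$. We split $v^\circ=f+g$ in one of two ways.

*Case $\sigma<2^{-h/2}$.* Put $f=0$ and $g=v^\circ$. Then $t\|g\|^2\le1$ for all $t\le k$.

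*Case $\sigma\ge2^{-h/2}$.* Choose $r\in[h]$ with $\mu:=\sigma2^{r/2}\in[1,\sqrt2)$. The vector $d^*=v^\circ/\mu$ lies in $\mathcal D_r$, and $\|d^*\|^2=2^{-r}\ge\|d_w^r\|^2$. Put $f=\mu d_w^r$ and $g=\mu(d^*-d_w^r)$. Then
$$\langle v,d_u^r-d_w^r\rangle\ge\mu\langle d^*,d^*-d_w^r\rangle\ge\frac\mu2\|d^*-d_w^r\|^2\ge\frac{\|g\|^2}3 .$$

In both cases $f$ is non-increasing along $\succ_w$ with range at most $3$. Also $|g|\le3$, and $g$ does not depend on the random bits. With $y=t\|g\|^2$, equation (3) gives
$$t(q_u-q_w)\cdot v\ge\kappa(y-1)/3 .$$

On $w$'s list, apply $(P_2)$ to $f$ and $(P_3)$ to $g$, using $q_w\cdot g^2\le\frac54\|g\|^2$. On $u$'s list, apply $(P_2)$ to $v$. This yields
$$v(R_w^t)\le t\,q_w\cdot v+6h+8\sqrt{yL}+3hL,\qquad v(R_u^t)\ge t\,q_u\cdot v-2h .$$
Subtracting, and maximizing over $y\ge 0$,
$$v(R_w^t)-v(R_u^t)\le\Bigl(8\sqrt{yL}-\frac{\kappa y}3\Bigr)+12hL\le\frac{48L}\kappa+12hL\le\frac{102hL}\varepsilon\le b-1 .$$
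A union bound over the pairs $(u,w)$ completes the proof. ∎

**Lemma 7.2.3.** *Outside a further event of probability at most $4m^2ne^{-L}$, the conclusion of Lemma 7.2.2 implies statements 2 and 3.*

*Proof.* Both statements are trivial if $7b\ge k$, so assume $7b<k$. By (1), $kq_w(H_u)\in[3b,5b+1]$. Apply $(P_3)$ to $\pm\mathbf 1_{H_u}$. Since $b\ge300hL$, the deviation is at most $7\sqrt{(5b+1)L}+hL\le b-1$. So, outside the stated event,
$$2b\le|R_w\cap H_u|\le6b\quad\text{for all }u,w .$$

We have $V_u\ge\theta_uv_u$, with equality outside $H_u$. Hence
$$V_u(R_w\setminus H_u)=\theta_u\bigl(v_u(R_w)-|R_w\cap H_u|\bigr)\le\theta_uv_u(R_u)\le V_u(R_u),$$
which is statement 2. For every $t\le k$,
$$V_u(R_w^t)\le\theta_uv_u(R_w^t)+6b\max V_u\le V_u(R_u^t)+7b\max V_u .$$
Multiply by $\pi_t-\pi_{t+1}$, where $\pi_{k+1}=0$, and sum over $t$ to obtain statement 3. ∎

**Lemma 7.2.4.** *TiltRec can be implemented in polynomial time.*

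*Proof.* Step 3 consists of $h$ convex programs, and the other steps are elementary. It suffices to find feasible solutions within $1/k$ of the optimum. This lowers $t(q_u-q_w)\cdot v$ by at most $t\kappa h/k\le1$, which the last inequality of Lemma 7.2.2 allows. ∎

A platform can trade exposure for relevance, as with the parameter $\alpha$ of [1].

**Corollary 7.3.** *Suppose also that $2\le k_0\le k\le\sqrt n$. Run TiltRec with list length $k_0$, and append each customer's $k-k_0$ best remaining products. Every customer gets at least a $1-k_0/k$ fraction of her top-$k$ utility. With probability at least $1-\delta$, the result is EF$(c+3)$ and every producer has $E_p\ge(1-\varepsilon)mk_0/n-L/\varepsilon$.*

*Proof.* Each list contains its owner's top $k-k_0$ products, which gives the utility bound. By (1) and (2), its sampled part contains at most three of her top $k$. So her $i$th appended product has rank at most $i+3$. She therefore values her appended part at least as much as any other appended part with its three best products removed. Apply Theorem 7.2 to the sampled parts. ∎

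## 8 Optimality of TiltRec

The lower bound uses only uniform attention and total exposure at the end of the horizon.

**Theorem 8.1.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $m\ge n\ge n_0$, $0<\varepsilon\le1/20$ and $(\varepsilon^{-1}\ln n)^8\le k\le n^{1/4}$, and put $c=\gamma\,\varepsilon^{-1}\ln n\ln k$. No online algorithm achieves, on every binary input and with probability at least $1-1/n$, both EF$c$ and $E_p\ge(1-\varepsilon)\lfloor mk/n\rfloor$ for all $p$.*

In the hard input, customers dislike a slowly shrinking random set of products. The exposure guarantee forces the lists to be diverse. Each time the set shrinks, one of these diverse lists improves by luck, and all later customers must be served almost as well as that list. The improvements add up to a harmonic sum, and the products that stay disliked longest are starved.

*Proof.* Suppose such an algorithm exists, and call a run *successful* if both guarantees hold. Set
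$$C=10^7,\quad\gamma=\frac1{32C},\quad J=\Bigl\lfloor\frac{k\ln n}{Cc^2}\Bigr\rfloor,\quad D=\frac kJ,\quad\Lambda=\sum_{j=2}^J\frac1{j-1},\quad\omega_j=\frac1{(j-1)\Lambda}.$$
For large $n$ we have $\ln n\le c\le k^{1/4}$, and consequently
$$\sqrt k\le J\le k,\qquad\frac{Cc^2}{\ln n}\le D\le\frac{2Cc^2}{\ln n},\qquad D\ge Cc,\qquad\tfrac12\ln k\le\Lambda\le\ln n .$$

**The input.** Give each product an independent uniform label in $[J]$, and let $T_j$ be the set of products with label at most $j$. Customers arrive in batches $j=J,J-1,\dots,1$, and everyone in batch $j$ has relevance $1-\mathbf 1_{T_j}$. For $j\ge2$, batch $j$ has $m_j=\lfloor\omega_jm/2\rfloor\ge\omega_jm/4$ customers. Batch $1$ has the remaining $m_1\le m/2+J$.

Let $\mathcal F_j$ be generated by $T_J,\dots,T_j$ and the algorithm's random bits. It determines the lists of batches $J,\dots,j$. Given $\mathcal F_j$, the labels in $T_j$ are independent and uniform on $[j]$.

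Put $\ell=mk/n$, and let $N_j(p)$ count the lists of batch $j$ that contain $p$. Call $p$ *light* in batch $j$ if $N_j(p)\le2\ell$. Define
$$\psi_j=\frac{N_j(T_j)}{j\,m_j},\qquad\chi_j=\frac{N_j(\{p\in T_j:p\text{ light}\})}{j\,m_j},\qquad\varphi_j=\frac1j\min_R|R\cap T_j|,$$
where the minimum is over the lists of batches $J,\dots,j$. Thus $\varphi_J=D$. In a successful run, EF$c$ implies
$$|R\cap T_j|\le j\varphi_j+c\quad\text{for every list }R\text{ of batch }j. \tag{4}$$
For $j\ge2$, the largest lucky improvement in batch $j$ is
$$W_j=\max_{R\text{ in batch }j}\Bigl(|R\cap(T_j\setminus T_{j-1})|-\frac{|R\cap T_j|}j\Bigr).$$

**The harmonic sum.** In a successful run, (4) applied to the list attaining $W_j$ gives
$$(j-1)\varphi_{j-1}\le\Bigl(1-\frac1j\Bigr)(j\varphi_j+c)-W_j .$$
So $\varphi_{j-1}\le\varphi_j+(c-W_j)/(j-1)$. Summing over $j$, and using (4) for batch $1$,
$$\psi_1\le D+c+\Lambda\Bigl(c-\sum_{j\ge2}\omega_jW_j\Bigr).$$
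An unsuccessful run violates this by at most $k(1+\Lambda)$, and such runs have probability at most $1/n$.

Lemmas 8.1.1 and 8.1.2 below give $\sum_j\omega_j\,\mathbb EW_j\ge\sqrt{D\ln n}/1536\ge2c$. Hence $\mathbb E\psi_1\le D+2c-\Lambda c$. Lemma 8.1.1 also gives $\mathbb E\psi_1\ge(1-4\varepsilon)D-3c$. Therefore
$$(\Lambda-5)c\le4\varepsilon D\le8C\gamma\,c\ln k=\tfrac14\,c\ln k .$$
For large $n$, this contradicts $\Lambda\ge\frac12\ln k$. ∎

**Lemma 8.1.1.** *We have $\mathbb E\psi_1\ge(1-4\varepsilon)D-3c$ and $\sum_{j\ge2}\omega_j\Pr[\chi_j\ge D/4]\ge1/32$.*

*Proof.* The first list $R_1$ is independent of the labels, because $T_J=P$. So $|R_1\cap T_j|/j$ has mean $D$ and variance at most $D$. By (4), successful runs have $\psi_j\le|R_1\cap T_j|/j+c$. All runs have $0\le\chi_j\le\psi_j\le k$. Since $k^2/n\le1$,
$$\mathbb E\psi_j\le D+2c,\qquad\mathbb E\psi_j^2\le2D^2. \tag{5}$$

As $\ell\ge k\ge1/\varepsilon$, in a successful run every product satisfies
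$$(1-2\varepsilon)\ell\le\sum_j\min\{N_j(p),\ell\}\le N_1(p)+\sum_{j\ge2}N_j(p)\,\frac{1+\mathbf 1[p\text{ light in batch }j]}2 .$$
Sum over $p\in T_1$, take expectations and divide by $m$. We have $\mathbb E|T_1|=n/J$, and given $\mathcal F_j$, each product of $T_j$ lies in $T_1$ with probability $1/j$. Unsuccessful runs and the rounding of batch sizes cost at most $k/n+Jk/m\le1$. We obtain
$$(1-2\varepsilon)D-1\le\tfrac12\,\mathbb E\psi_1+\tfrac14\sum_{j\ge2}\omega_j\,\mathbb E\psi_j+\tfrac14\sum_{j\ge2}\omega_j\,\mathbb E\chi_j .$$

Bounding the last two terms by (5) gives the first claim. Bounding the first two instead gives
$$\sum_{j\ge2}\omega_j\,\mathbb E\chi_j\ge(1-8\varepsilon)D-6c-4\ge D/2 .$$
Draw $j$ independently with probabilities $\omega_j$. By (5) and the Paley–Zygmund inequality, $\chi_j\ge D/4$ with probability at least $\frac14(D/2)^2/(2D^2)=1/32$. ∎

**Lemma 8.1.2.** *For $j\ge2$, we have $\mathbb E[W_j\mid\mathcal F_j]\ge\frac1{48}\sqrt{D\ln n}\cdot\mathbf 1[\chi_j\ge D/4]$.*

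*Proof.* Condition on $\mathcal F_j$. The variable $W_j$ is a maximum of mean-zero variables, so its mean is nonnegative.

Suppose $\chi_j\ge D/4$. Then at least $m_jDj/(8k)\ge mD/(32\Lambda k)$ lists of the batch each contain at least $Dj/8$ light products of $T_j$. A list shares a light product with at most $2k\ell$ lists of the batch, itself included. Choosing greedily, we find at least
$$\frac{mD}{32\Lambda k\cdot2k\ell}=\frac{nD}{64\Lambda k^3}\ge n^{1/4}$$
such lists with no light product in common.

In the $i$th chosen list, mark $s=\lceil Dj/8\rceil$ light products of $T_j$, and let $Z_i$ count the marked products with label $j$. The $Z_i$ are independent $\mathrm{Bin}(s,1/j)$ variables with mean $\mu\ge D/8$.

We use the reverse Chernoff bound of Klein and Young [20]: if $Z$ is binomial with success probability at most $1/2$ and mean $\mu$, and if $0<\zeta\le1/2$ and $\zeta^2\mu\ge3$, then $\Pr[Z\ge(1+\zeta)\mu]\ge e^{-9\zeta^2\mu}$.

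Choose $\zeta$ with $\zeta^2\mu=(\ln n)/72$, so that this lower bound equals $n^{-1/8}$. Except with probability $\exp(-n^{1/8})$,
$$\max_iZ_i-\mu\ge\zeta\mu\ge\sqrt{D\ln n}/24 .$$
The left side is always at least $-k$, so for large $n$ its mean is at least $\sqrt{D\ln n}/48$.

Now take the first chosen list that maximizes $Z_i$. Its unmarked products are not marked in any chosen list, so their labels are independent of this choice. They contribute zero in expectation to the quantity defining $W_j$, and the lemma follows. ∎

**Corollary 8.2.** *In the range of Theorem 8.1, suppose $m\le n^{O(1)}$ and $n$ is large. The least $c$ for which an online algorithm achieves EF$c$ and $(1-\varepsilon)$-MMS for all producers, with probability at least $1-1/n$, is*
$$\Theta\bigl(\varepsilon^{-1}\log n\,\log k\bigr).$$

*Proof.* Theorem 8.1 is the lower bound. For the upper bound, run TiltRec with $\varepsilon/2$ and $\delta=1/n$. Then $L=O(\log n)$, and the additive loss $2L/\varepsilon$ is at most $(\varepsilon/2)\,mk/n$. ∎

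## 9 Exact Guarantees When Earnings Follow Relevance

We return to the offline, uniform-attention setting of [1], with any $1\le k\le n$. Write $a_p(u)$ for the earnings, so that $S_p=\frac kn\sum_ua_p(u)$.

Call earnings **aligned** if there are constants $\lambda_p>0$ and, for each customer $u$, an order $\succ_u$ along which both $V_u(p)$ and $a_p(u)/\lambda_p$ are non-increasing. Exposure is aligned. So are expected clicks $V_u(p)$, and expected revenue $\lambda_ps_uV_u(p)$ with producer margins $\lambda_p$ and customer activity levels $s_u$.

**Theorem 9.1.** *For aligned earnings there is an EF1 recommendation, with exactly $k$ distinct products per customer, in which every producer has $A_p\ge S_p-\max_ua_p(u)$.*

*Proof.* Rescaling each producer's earnings, we may assume $\lambda_p=1$.

**A common menu.** For *deadlines* $e\in\mathbb R_{\ge0}^P$, put $P_\tau=\{p:e_p\le\tau\}$ and
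$$Q(e)=\{x\in[0,1]^P:\ x(P_\tau)\le\tau\text{ for all }\tau\ge0\}.$$
These constraints are laminar, so $Q(e)$ is a polymatroid with rank function
$$f_e(Y)=\min_{\tau\ge0}\bigl(\tau+|Y\setminus P_\tau|\bigr).$$
This function is continuous in $e$. Define $x_u^e$ by $x_u^e(I)=f_e(I)$ for all initial segments $I$ of $\succ_u$. By Edmonds' greedy theorem [21], $x_u^e$ lies in $Q(e)$ and maximizes $\sum_pa_p(u)x(p)$ over it. Let $A_p(e)=\sum_ua_p(u)x_u^e(p)$.

**Meeting every share.** By Brouwer's theorem, the map
$$e_p\mapsto\min\bigl\{k,\ \max\{0,\ e_p+S_p-A_p(e)\}\bigr\}$$
has a fixed point $e\in[0,k]^P$. Note that $e_p=0$ forces $A_p(e)=0$. It follows that $A_p(e)\le S_p$ for all $p$, with equality whenever $e_p<k$.

Let $\tau^*$ minimize $\tau-\frac kn|P_\tau|$ over $\tau\ge0$. This expression is nonpositive at $0$ and nonnegative for $\tau\ge k$, so we may take $\tau^*<k$. Put $Z=P\setminus P_{\tau^*}$, and replace the coordinates of $x_u^e$ on $Z$ by $k/n$. The resulting vector $x'$ lies in $Q(e)$, because for $\tau>\tau^*$,
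$$x'(P_\tau)\le\tau^*+\tfrac kn\bigl(|P_\tau|-|P_{\tau^*}|\bigr)\le\tau .$$
Optimality of $x_u^e$ now gives
$$\sum_{p\in Z}a_p(u)x_u^e(p)\ge\frac kn\sum_{p\in Z}a_p(u).$$
Summing over $u$ yields $\sum_{p\in Z}A_p(e)\ge\sum_{p\in Z}S_p$. Since $Z$ contains every product with $e_p=k$, we conclude that $A_p(e)=S_p$ for all $p$.

**Filling the lists.** Add $\eta=k-f_e(P)\ge0$ to every deadline. The new rank function is $f(Y)=\min\{|Y|,f_e(Y)+\eta\}$. The difference
$$f(Y)-f_e(Y)=\min\{|Y|-f_e(Y),\ \eta\}$$
is nondecreasing in $Y$. So the new greedy vectors satisfy $x_u\ge x_u^e$ and $x_u(P)=k$. From now on, $P_\tau$ refers to the new deadlines.

**Rounding.** We use the following theorem of [19]. Given two laminar families of sets of entries of a matrix, there is an integral matrix in which every entry, and the sum over every set in either family, is the floor or the ceiling of its original value.

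Apply it to $(x_u(p))$. The first family consists of the sets $\{u\}\times P_\tau$. The second consists, for each $p$, of the initial segments of its column, with customers sorted by decreasing $a_p(u)$. We obtain sets $R_u$ of size $k$.

On each such initial segment, producer $p$ loses less than one unit. Summation by parts gives $A_p\ge S_p-\max_ua_p(u)$.

For the customers, let $I$ be an initial segment of $\succ_u$, and choose $\tau$ with $x_u(I)=f(I)=\tau+|I\setminus P_\tau|$. This equality forces $x_u(P_\tau)=\tau$, $x_u=1$ on $I\setminus P_\tau$, and $x_u=0$ on $P_\tau\setminus I$. Hence, for every $w$,
$$|R_u\cap I|\ge\lfloor\tau\rfloor+|I\setminus P_\tau|,\qquad|R_w\cap I|\le\lceil\tau\rceil+|I\setminus P_\tau| .$$
So $|R_w\cap I|\le|R_u\cap I|+1$ for all such $I$. In $u$'s order, the $i$th best product of $R_u$ is therefore at least as good as the $(i+1)$st best of $R_w$. This implies EF1. ∎

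## 10 Conclusion

Serving customers online while guaranteeing $(1-\varepsilon)$-MMS costs $\Theta(\varepsilon^{-1}\log n\log k)$ products of envy, in the range of Corollary 8.2. At that cost, one algorithm also handles unknown position bias and unknown producer valuations. Offline, shares of clicks or revenue need only EF1.

The results have two limits. The online bounds are asymptotic, and their constants make them uninformative for short lists. Theorem 9.1 holds for every $k$, but it is an existence result. Computing its recommendation in polynomial time remains open, as does the optimal online envy when the number of customers is superpolynomial.
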